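# Beyond Convex Losses: Strongly Monotone Variational Inequalities Simulate Every Statistical Query Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inequality (VI) estimators replace an average loss by an average operator. We determine, up to polynomial factors, what such estimators can achieve when auxiliary variables are allowed. Using a random seed, every statistical query algorithm can be simulated by the saddle point of a single sample average. Each term of the average is smooth and strongly convex-concave, and the dimension and condition number are polynomial. For observations read to finite precision, one fixed average works for all distributions. Conversely, statistical queries solve every bounded VI that satisfies a strong Minty condition. If a nonsingular root of a bounded smooth estimating equation can be located approximately by such queries, it has an *exact* strongly monotone representation.

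For generalized linear models (GLMs) with bounded data, bounded parameters and a smooth link, this turns the strong Minty estimator of Zhu, Lee and Xie into a strongly monotone one. If the likelihood is also regular and correctly specified, a strongly monotone estimator attains the Cramér–Rao bound. Finally, we give a $d$-dimensional GLM with a periodic link that is solved by a VI of condition number $O(d^5)$, while every convex Lipschitz loss, in any dimension, must be minimized to relative accuracy $2^{-\Omega(\sqrt d)}$. Our polynomials have large degree, so the results are structural rather than practical.

## 1 Introduction

GLMs are usually fitted by minimizing the negative log-likelihood, which can be non-convex under a non-canonical link. Juditsky and Nemirovski [2] proposed to average an operator instead and to solve the resulting VI. If the operator is Lipschitz and strongly monotone, the solution is unique and a fixed-point iteration finds it from any starting point. Its error is controlled by the fluctuation of one sample mean.

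Zhu, Lee and Xie [1] developed the statistical theory of this estimator. They weakened strong monotonicity to a strong Minty condition, which admits non-monotone links. They also showed that the estimator is in general less efficient than maximum likelihood. Their work raises three questions.

- Which problems have a well-conditioned VI formulation, and does the Minty condition enlarge this class?
- Is the loss of efficiency a necessary price of stability?
- Can a monotone operator do anything that a convex loss cannot?

The standard example does not settle the last question. For a scalar increasing link, the operator of [1] is itself the gradient of a convex loss [3].

We answer these questions for VIs that may contain auxiliary variables. The answers involve statistical query (SQ) algorithms [5], which see the data only through approximate averages, each chosen in light of the earlier ones. Gradient methods on non-convex losses, moment methods and multi-stage procedures are of this type whenever they tolerate small errors in their averages. A VI estimator appears much more restricted, since it fixes one operator per observation in advance and averages once.

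**Contributions.** We construct a strongly convex-concave sample average whose saddle point carries out a whole adaptive sequence of queries (Section 3). With a random seed, it simulates any SQ algorithm at polynomial cost. On finite sample spaces, strong Minty operators, strongly monotone operators, saddle problems and SQ algorithms therefore have the same power, up to factors polynomial in their parameters and in the bit length of an observation. For smooth estimating equations with nonsingular roots, the monotone representation can be made exact (Section 4). Convex losses are exponentially weaker, already for a correctly specified GLM with a cosine link (Section 5). Under boundedness and smoothness conditions, strong Minty GLMs have strongly monotone estimators of polynomial size, including asymptotically efficient ones (Section 6).

## 2 Background and Problem Setup

Let $\mathcal P$ be a family of distributions on a sample space $\mathcal Z$. The target is a map $\beta^\star:\mathcal P\to\mathbb B^d$, where $\mathbb B^d$ is the closed Euclidean unit ball. We write $P_N$ for the empirical law of $N$ independent observations from $P$. Matrix norms are spectral unless stated otherwise.

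**Variational inequality formulation.** Given operators $V_z:\Theta\to\mathbb R^m$ on a closed convex set $\Theta\subset\mathbb R^m$, put $V_P=\mathbb E_{z\sim P}V_z$. A point $\theta_P\in\Theta$ solves the VI if
$$\langle V_P(\theta_P),\theta-\theta_P\rangle\ge0\qquad\text{for all }\theta\in\Theta.\tag{VI}$$
It satisfies the strong Minty condition with modulus $\mu$ if
$$\langle V_P(\theta),\theta-\theta_P\rangle\ge\mu\|\theta-\theta_P\|^2\qquad\text{for all }\theta\in\Theta.\tag{1}$$

**Definition 2.1 (Schemes).** A *scheme of size* $\kappa\ge1$ consists of $\Theta$, the operators $V_z$, and a linear read-out $\Pi:\mathbb R^m\to\mathbb R^d$. The quantities $m$, $\sup_\Theta\|\theta\|$ and $\|\Pi\|$, and the supremum norm and Lipschitz constant of every $V_z$, must be at most $\kappa$. With $\mu=1/\kappa$, it is

- a *Minty scheme* if, for each $P\in\mathcal P$, some $\theta_P\in\Theta$ satisfies (1);
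- a *monotone scheme* if $\langle V_z(\theta)-V_z(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2$ for all $z,\theta,\theta'$;
- a *saddle scheme* if it is monotone, $\Theta=\Theta_1\times\Theta_2$ and $V_z=(\nabla_1G_z,-\nabla_2G_z)$;
- a *loss scheme* if it is monotone and $V_z=\nabla\ell_z$.

Its *error* is $\sup_{P\in\mathcal P}\|\Pi\theta_P-\beta^\star(P)\|$.

Each class contains the next. Note that $V_z$ is fixed in advance and depends on one observation only.

A monotone scheme has a unique solution for every distribution, whether or not it lies in $\mathcal P$. The projected fixed-point iteration converges to this solution linearly [6]. The estimator is $\hat\beta_N=\Pi\theta_{P_N}$. Combining (VI) for $P$ and $P_N$ with strong monotonicity gives
$$\mu\|\theta_{P_N}-\theta_P\|\le\|V_{P_N}(\theta_P)-V_P(\theta_P)\|=O_p(N^{-1/2}).\tag{2}$$

**Statistical queries.** An SQ algorithm with $T\ge1$ queries and tolerance $\tau\in(0,1]$ adaptively chooses functions $q:\mathcal Z\to[-1,1]$, receives a number for each, and outputs a point of $\mathbb B^d$. We take it to be deterministic and defined for every sequence of answers.

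An output is *admissible for $P$* if it arises from answers that are all within $\tau$ of the means $\mathbb E_Pq$. The algorithm has *error* $\varepsilon$ if, for each $P\in\mathcal P$, every admissible output is within $\varepsilon$ of $\beta^\star(P)$. It has *precision* $b\ge1$ if all its queries depend on $z$ through one fixed map into a set of at most $2^b$ points.

**Relation to prior work.** Existing VI estimators are designed for particular models [1, 2, 4]. Algorithms under the Minty condition [10, 11] solve a given VI and do not address which problems have such a formulation. Feldman, Guzmán and Vempala [7] showed that SQ algorithms can minimize convex losses. In the other direction, Abbe and Sandon [8] and Abbe et al. [9] simulated SQ algorithms by gradient descent on non-convex networks. There the computation resides in the trajectory from a chosen initialization. Here it resides in a unique equilibrium, so the solver and the starting point do not matter.

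Dimitriadis, Fissler and Ziegel [12] found an efficiency gap between estimating equations and losses in a fixed parametrization. Chornomaz, Moran and Waknine [13] bounded the dimension of reductions to convex optimization. Our separation allows every parametrization and every dimension.

Several ingredients are borrowed:

- Random rounding of answers comes from replicable learning [14]. Its derandomization combines the nets of [20] with Newman's argument [21].
- The tree game draws on refereed games [15] and on the damped history state of [16].
- Codes were used to embed paths in fixed-point problems in [17]. We use DeVore's matrices [18] and list decoding [19].
- Stacked estimating equations [23] and Jacobian control variates [24] are known devices.
- The example in Section 5 iterates the masked parity of [22], and its analysis uses the Parseval argument of [25].

The main new step is a compression to polynomial dimension that preserves strong convex-concavity for every observation.

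## 3 From Queries to a Saddle Point

An adaptive procedure can be written as a triangular system of estimating equations. The direct way to make this system monotone is to give each stage a smaller weight than the previous one. This makes the condition number exponential in the number of stages. The construction below treats all stages on the same scale.

**Sign trees.** A *sign tree* of depth $H\ge1$ has node set $\mathcal T=\{+,-\}^{\le H}$ and root $\varnothing$. Each internal node $h$ carries a function $q_h:\mathcal Z\to[-1,1]$, and each leaf carries an output $o_h\in\mathbb B^d$.

The *$P$-path* $h_0=\varnothing,h_1,\dots,h_H$ moves from $h$ to its child $h^+$ if $\mathbb E_Pq_h\ge0$, and to $h^-$ otherwise. The tree has *margin $\gamma$ at $P$* if $|\mathbb E_Pq_h|\ge\gamma$ at every internal node of this path.

**Lemma 3.1 (Random rounding).** *Given an SQ algorithm and $\delta\in(0,1)$, put*
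$$H=T\lceil\log_2(4/\tau)\rceil,\qquad\gamma=\frac{\tau\delta}{64T},\qquad J=\lceil T/\delta\rceil.$$
*There are sign trees of depth $H$, indexed by a uniform seed in $\{0,\dots,J-1\}^T$, with two properties for every $P$. The $P$-path runs the algorithm with answers within $\tau/2$ of the true means and ends at its output. With probability at least $1-\delta$, the tree has margin $2\gamma$ at $P$.*

**A game on the tree.** Fix a sign tree and $\gamma\in(0,1]$. Set
$$r=1-\frac1{2H},\qquad\nu=\frac\gamma3,\qquad\alpha=\frac\nu H.$$
Let $K_z$ be the skew-symmetric matrix on $\mathbb R^{\mathcal T}$ determined by
$$(K_z)_{h,h^+}=(K_z)_{h,h^-}=\nu,\qquad(K_z)_{h^-,h^+}=q_h(z)$$
for internal $h$, with no other nonzero entries apart from the transposed ones. Put $K_P=\mathbb E_PK_z$.

The *neighbors* of a node are its parent, its sibling and its children. There are at most four, and every row and column of $K_z$ has absolute sum at most $2$.

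Let $D$ be diagonal, with $D_h=\nu(1/r-r)$ at internal nodes and $D_h=\nu/r$ at leaves. Then $\alpha\le D_h\le1$. Let $e$ equal $\nu/r$ at the root and zero elsewhere.

**Lemma 3.2 (Sparse equilibrium).** *Suppose that the tree has margin $\gamma$ at $P$. Let $f_{h_t}=r^t$ on the $P$-path and $f=0$ elsewhere. Then $f\in[1/2,1]$ on the path. The vector $w=(D+K_P)f-e$ has entries in $[0,1]$ and is supported on the siblings of the path nodes.*

Thus $f$ solves a strongly monotone VI on the nonnegative orthant. Mass moves down the tree, and at each node the correct child suppresses its sibling. The conditioning is polynomial, but the dimension is exponential.

**Compression.** Put
$$M=\frac{1000H}\alpha,\qquad\lambda=M^{-2},\qquad R=4H,\qquad\Lambda=\frac R\lambda,\qquad\mu=\frac\alpha{1024}.$$
Let $p$ be the least prime with $p\ge64H\Lambda^6$. Associate with a node of length $j$ the monic polynomial of degree $j$ over $\mathbb F_p$ whose lower coefficients record its signs as zeros and ones. Let $S_h\in\mathbb R^{p^2}$ be $p^{-1/2}$ times the indicator of the graph of this polynomial. These unit vectors are the columns of a matrix $S$.

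Define a clipping function $c$ and a step function $\chi$ by $c(0)=\chi(0)=0$ and
$$c'(t)=\min\{1,(2-|t|/\lambda)_+\},\qquad\chi'(t)=8(1-8|t-1/4|)_+.$$
Then $c(t)=t$ for $|t|\le\lambda$, and $|c|\le3\lambda/2$. Also $\chi=0$ below $1/8$ and $\chi=1$ above $3/8$. Scalar functions act on vectors coordinatewise.

For $u,v\in\mathbb R^{p^2}$, write $a=S^\top u$ and $\bar a=S^\top v$, and define
$$\begin{aligned}
\Phi(u)&=\frac M2\|u\|^2-\frac12\sum_h(M-D_h)(a_h-2\lambda)_+^2-\langle e,a\rangle,\\
G^0_z(u,v)&=\Phi(u)-\Phi(v)+\langle a,K_z\bar a\rangle-\langle c(a),K_zc(\bar a)\rangle,\\
G_z(\beta,u,v)&=G^0_z(u,v)+\frac\mu2\|\beta\|^2-\mu\sum_{h\text{ leaf}}\chi(\bar a_h)\langle\beta,o_h\rangle.
\end{aligned}\tag{3}$$
The function $\Phi$ has large curvature, except along the few columns on which $u$ has a sizable positive coefficient. Subtracting the clipped product cancels all but polynomially many terms of the coupling. The last two terms copy the output of the selected leaf into $\beta$.

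**Proposition 3.3 (Compressed game).** *On $\Theta=\{\|\beta\|\le2,\ \|u\|\le R,\ \|v\|\le R\}$, let $V_z=(\nabla_\beta G_z,\nabla_uG_z,-\nabla_vG_z)$.*

1. *Every $V_z$ is $\mu$-strongly monotone and $L$-Lipschitz with $L=2M$, and $\|V_z(0)\|\le1$. In particular, $L/\mu=O(H^3/\gamma^2)$.*
2. *If the tree has margin $\gamma$ at $P$, then $V_P(\theta_P)=0$, and the $\beta$-block of $\theta_P$ is exactly the output at the end of the $P$-path.*
3. *$V_z(\theta)$ can be computed with $\operatorname{poly}(d,H,1/\gamma)$ arithmetic operations and evaluations of $q_h(z)$ and $o_h$.*

## 4 Statistical Guarantees of Monotone VI Estimators

### 4.1 Simulation of statistical queries

Our first theorem places no restriction on the sample space or the distribution.

**Theorem 4.1 (Simulation).** *For every SQ algorithm and $\delta\in(0,1)$, there is a saddle scheme of size $\operatorname{poly}(d,T,1/\tau,1/\delta)$, depending on a random seed, with the following properties.*

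1. *Its condition number is $O\big(T^5\log^3(4/\tau)/(\tau\delta)^2\big)$. Evaluating $V_z$ takes polynomially many arithmetic operations, runs of the algorithm on prescribed answers, and evaluations of its queries at $z$.*
2. *For every $P$, with probability at least $1-\delta$, the point $\Pi\theta_P$ is an admissible output for $P$.*
3. *For every $P$, with probability at least $1-2\delta$ over the seed and the sample, $\hat\beta_N$ is an admissible output for $P$, provided that*
$$N\ge8\tau^{-2}\big(T\lceil\log_2(4/\tau)\rceil+\ln(2/\delta)\big).$$

Up to logarithms, this is the sample size used by running the original algorithm with a fresh batch for each query.

### 4.2 Minty and monotone schemes

At finite precision the seed can be removed, and the simulation has a converse.

**Theorem 4.2 (Characterization).** *Let $\varepsilon\in(0,1]$.*

1. *If an SQ algorithm of precision $b$ has error $\varepsilon$, then a fixed saddle scheme of size $\operatorname{poly}(d,b,T,1/\tau,1/\varepsilon)$ has error at most $2\varepsilon$.*
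2. *If a Minty scheme of size $\kappa$ has error at most $\varepsilon$, then an SQ algorithm with $T,1/\tau\le\operatorname{poly}(\kappa/\varepsilon)$ has error $2\varepsilon$.*

When $|\mathcal Z|\le2^b$, every algorithm has precision $b$. The theorem then converts a Minty condition on the average operator, assumed only over $\mathcal P$, into strong monotonicity for each observation.

### 4.3 Exact representation and asymptotic normality

For smooth estimating equations, the approximation error can be removed as well.

**Assumption 4.3.** There are differentiable maps $\psi_z:\mathbb B^d\to\mathbb R^d$ and constants $B\ge1\ge\sigma>0$ such that:

1. $\|\psi_z\|\le B$ and $\|\nabla\psi_z\|\le B$, and $\nabla\psi_z$ is $B$-Lipschitz.
2. For each $P\in\mathcal P$, we have $\mathbb E_P\psi_z(\beta^\star(P))=0$, and all singular values of $J_P=\mathbb E_P\nabla\psi_z(\beta^\star(P))$ are at least $\sigma$.
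3. An SQ algorithm with $T$ queries, tolerance $\tau$ and precision $b$ has error $\sigma/(16B)$.

The equation need not be monotone, and it may have many other roots.

**Theorem 4.4 (Exact representation).** *Under Assumption 4.3, there is a monotone scheme of size $\operatorname{poly}(d,b,T,1/\tau,B/\sigma)$, not depending on $N$, with error zero. If $P\in\mathcal P$ and $\|\beta^\star(P)\|<1$, its estimator solves $\mathbb E_{P_N}\psi_z(\hat\beta_N)=0$ with probability tending to one. Moreover,*
$$\sqrt N\big(\hat\beta_N-\beta^\star(P)\big)\xrightarrow{d}\mathcal N\big(0,J_P^{-1}\Gamma_PJ_P^{-\top}\big),\qquad\Gamma_P=\operatorname{Cov}_P\psi_z(\beta^\star(P)).$$

## 5 Limits of Loss Minimization

We now show that the saddle point cannot be replaced by the minimizer of a convex average.

Fix $n\ge2$ and consider a GLM of dimension $n^2+n$. Its coefficients are blocks $k_1,\dots,k_n\in\{0,1\}^n$ and phases $\varphi_1,\dots,\varphi_n\in[0,1/2]$. Draw $t,j\in\{1,\dots,n\}$ and $\xi\in\{0,1\}^n$ uniformly and independently. Let $x$ be the zero-one covariate vector whose linear predictor is
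$$\langle k_{t-1},\xi\rangle+k_{t,j}+\varphi_t,\qquad k_0:=0.$$
The response is $y\in\{-1,1\}$, and the inverse link is $\cos(\pi\,\cdot)$. With $s_t=\cos(\pi\varphi_t)\in[0,1]$,
$$\mathbb E[y\mid x]=s_t(-1)^{\langle k_{t-1},\xi\rangle+k_{t,j}}.$$
Let $P_{k,s}$ be the law of $z=(t,j,\xi,y)$. This observation is equivalent to $(x,y)$, apart from the irrelevant value of $\xi$ when $t=1$. The family $\mathcal P$ consists of the laws $P_k$ for which every $s_t=1/2$. The target is $k/n$.

Consider a loss $\ell_z(\theta)$ and an arbitrary decoder from $\Theta$ to $\{0,1\}$, both of which may depend on a seed. We say that they have *gap* $\Delta>0$ if the following holds for each $k$, with probability at least $3/4$ over the seed: every $\theta$ with excess risk at most $\Delta$ under $P_k$ is decoded to the single coefficient $k_{n,1}$.

**Theorem 5.1 (Exponential separation).** *In this model:*

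1. *A fixed saddle scheme of size $\operatorname{poly}(n)$ and condition number $O(n^{10})$ has error zero. Its estimator recovers $k$ exactly with probability at least $1-\delta$ when $N\ge32n^4\ln(n^2/\delta)$.*
2. *Suppose that, for every seed, each $\ell_z$ is convex and $L$-Lipschitz on a closed convex set of diameter at most $W$ in a Hilbert space. Then*
$$\Delta\le6LW\,2^{-n/2}.$$
*In particular, every loss scheme with error at most $1/(4n)$ has size $2^{\Omega(n)}$.*
3. *Let $\ell_z$ take values in $[0,1]$ on an arbitrary set. Suppose that, for every seed, an SQ algorithm computes $\inf_\theta\mathbb E_P\ell_z(\theta)$ within $\Delta/8$ for all $P=P_{k,s}$. Then*
$$\Delta\le12\,T\tau^{-2}2^{-n}.$$

**Remark 5.2.** The obstruction is that a minimal risk is concave in the distribution. This forces each stage to carry about twice the weight of the next. A saddle value need not be concave. Part 3 also covers non-convex losses that are tractable throughout the model. It makes no claim about losses that are tractable only on the subfamily $\mathcal P$.

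## 6 Application to Generalized Linear Models

We return to the setting of [1], with the intercept absorbed into $x$. We assume a known bound on the coefficients and rescale them into the unit ball. Let $z=(x,y)\in\mathcal Z\subset[-C,C]^{d+1}$ with $C\ge1$. Suppose that $g^{-1}$ is $C$-Lipschitz and $|g^{-1}(0)|\le C$. The operator of [1] is
$$U_z(\beta)=\big(g^{-1}(x^\top\beta)-y\big)x.$$
Fix $\mu_0\in(0,1]$. Let $\mathcal P$ contain all distributions, including empirical ones, for which $\mathbb E_PU_z$ satisfies (1) on $\mathbb B^d$ with modulus $\mu_0$ at an interior point. This point is the target $\beta^\star(P)$. For an empirical distribution, it is the estimator of [1]. The link need not be monotone, and the covariate distribution is unknown.

**Corollary 6.1.**

1. *For each $\varepsilon\in(0,1]$, a saddle scheme of size $\operatorname{poly}(d,C,1/\mu_0,1/\varepsilon)$ has error at most $\varepsilon$.*
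2. *If $g^{-1}$ has a $C$-Lipschitz derivative, a monotone scheme of size $\operatorname{poly}(d,C,1/\mu_0)$ has error zero.*
3. *Let $\psi_z$ be the gradient of a negative log-likelihood satisfying Assumption 4.3(1), and let $\sigma\in(0,1]$. There is a monotone scheme of size $\operatorname{poly}(d,C,1/\mu_0,B/\sigma)$ with the following property. Suppose that $P\in\mathcal P$ satisfies, at $\beta^\star(P)$,*
$$\mathbb E_P\psi_z=0,\qquad\mathbb E_P\nabla\psi_z=\mathbb E_P\psi_z\psi_z^\top=:\mathcal I_P\succeq\sigma I.$$
*Then $\sqrt N(\hat\beta_N-\beta^\star(P))\xrightarrow{d}\mathcal N(0,\mathcal I_P^{-1})$.*

The identities in part 3 are the usual consequences of correct specification. Efficiency of multi-stage estimators is classical. Here all stages, including the global search, form one strongly monotone problem whose size is polynomial in $d$ and independent of $N$.

## 7 Discussion

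Once auxiliary variables are allowed, strongly monotone VI estimation has the reach of statistical queries. At finite precision, the Minty relaxation adds at most polynomial factors to this reach. For the regular GLMs of Section 6, strong monotonicity costs no asymptotic efficiency. Requiring the operator to be the gradient of a convex loss can cost an exponential factor.

Our dimension bounds are far too large for practice, and their best exponents remain open. We have not determined whether the dependence on $b$ in Theorem 4.2 is necessary. It is also open whether Theorem 4.4 extends to links with kinks.

## A Proofs for Section 3

### Proof of Lemma 3.1

Let $l=\lceil\log_2(4/\tau)\rceil$ and $\tau'=4\cdot2^{-l}\in(\tau/2,\tau]$. Write the seed as $(\omega_1,\dots,\omega_T)$. For the $t$-th query $q$, use the grid
$$-2+\tau'(i+\omega_t/J),\qquad0\le i\le2^l.$$
Its cells cover $[-1,1]$, and its points lie in $[-3,3]$. Locate $\mathbb E_Pq$ by $l$ bisection steps. A comparison with a grid point $g$ is a node with function $(q-g)/4$. Answer the query with the midpoint of the final cell. On the $P$-path, this answer is within $\tau/2$ of the mean.

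The $t$-th query on the $P$-path depends only on $\omega_1,\dots,\omega_{t-1}$. The $J$ possible grids are disjoint subsets of a lattice of spacing $\tau'/J$. At most one lattice point is at distance less than $\tau'/(2J)$ from $\mathbb E_Pq$. Hence, with conditional probability at least $1-1/J$, all $l$ comparisons have margin
$$\frac{\tau'}{8J}\ge\frac{\tau\delta}{32T}=2\gamma.$$
A union bound over the $T$ queries finishes the argument. ∎

### Proof of Lemma 3.2

Bernoulli's inequality gives $r^H\ge1/2$. At an internal path node $h_t$,
$$w_{h_t}=\nu(1/r-r)r^t+\nu r^{t+1}-\nu r^{t-1}=0.$$
At the root, the last term is supplied by $-e$. At the final leaf, $w_{h_H}=(\nu/r)r^H-\nu r^{H-1}=0$.

At the sibling of $h_t$, the entry of $w$ is
$$|\mathbb E_Pq_{h_{t-1}}|\,r^t-\nu r^{t-1}.$$
This lies in $[0,1]$ because $\gamma r\ge\gamma/2\ge\nu$. No other node has a neighbor on the path. ∎

For the next lemma, let $m_0=\lceil2\Lambda^2\rceil$ and $\mathcal A(u)=\{h:|\langle S_h,u\rangle|>\lambda\}$. Write $S_A$ for the submatrix with columns in $A$.

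**Lemma A.1.**

1. *Distinct columns have inner product in $[0,\lambda/(3H)]$.*
2. *If $|A|\le5m_0$, then $\|S_A\|^2\le1+\alpha/(2M)\le2$.*
3. *If $\|u\|\le R$, then $|\mathcal A(u)|<m_0$, and $\mathcal A(u)$ can be listed in $\operatorname{poly}(p)$ operations.*

*Proof.* Distinct polynomials of degree at most $H$ agree at no more than $H$ points. The inner products are therefore at most $H/p\le\Lambda^{-6}/64$. Since $\Lambda=4H/\lambda$, part 1 follows.

Gershgorin's theorem gives $\|S_A\|^2\le1+5m_0H/p\le1+\Lambda^{-4}/4$. This proves part 2, because $\Lambda\ge M^2\ge M/\alpha$.

If $\mathcal A(u)$ contained $m_0$ nodes, part 2 would give $m_0\lambda^2<2R^2$, a contradiction.

To list $\mathcal A(u)$, we use the Guruswami–Sudan theorem [19]. Given a set $E\subset\mathbb F_p^2$, it lists in $\operatorname{poly}(p)$ time all polynomials of degree at most $H$ whose graphs contain more than $\sqrt{H|E|}$ points of $E$.

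Let $E$ be the set of coordinates at which $|u|\ge\lambda/(2\sqrt p)$. Then $|E|\le4p\Lambda^2$. Coordinates outside $E$ contribute at most $\lambda/2$ to $|\langle S_h,u\rangle|$. If $h\in\mathcal A(u)$ and its graph contains $t$ points of $E$, then Cauchy–Schwarz gives $R\sqrt{t/p}>\lambda/2$. By the choice of $p$,
$$t>\frac p{4\Lambda^2}\ge\sqrt{H|E|}.$$
It therefore suffices to test the listed polynomials. ∎

### Proof of Proposition 3.3

**Step 1: curvature.** The function $G_z$ is continuously differentiable, and it is polynomial on each cell of a finite hyperplane arrangement. It suffices to bound its Hessian at points of $\Theta$ off these hyperplanes. The bounds then extend by integration along segments and continuity.

For directions $\dot u,\dot v$, put $\xi=S^\top\dot u$ and $\zeta=S^\top\dot v$. Then
$$\nabla^2_{uu}G^0_z[\dot u,\dot u]=M\|\dot u\|^2-\sum_h\omega_h\xi_h^2,$$
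where
$$\omega_h=(M-D_h)\mathbf 1\{a_h>2\lambda\}+c''(a_h)\,(K_zc(\bar a))_h.$$
The second term vanishes unless $\lambda<|a_h|<2\lambda$, and its magnitude is at most $\lambda^{-1}\cdot2\cdot3\lambda/2=3$. Thus $\omega_h=0$ outside $\mathcal A(u)$, and $-3\le\omega_h\le M-\alpha$.

We have $M-(M-\alpha)(1+\alpha/(2M))\ge\alpha/2$. Lemma A.1 therefore gives
$$\frac\alpha2I\preceq\nabla^2_{uu}G^0_z\preceq(M+6)I.\tag{4}$$
Since $G^0_z(u,v)=-G^0_z(v,u)$, the same bounds hold for $-\nabla^2_{vv}G^0_z$.

The read-out term in (3) involves only nodes of $\mathcal A(v)$. Using $|\chi''|\le64$ and $\|\beta\|\le2$, it changes the $vv$ block by at most $256\mu=\alpha/4$. The $\beta\beta$ block is $\mu I$, and the $\beta u$ block is zero. Hence $G_z$ is $\mu$-strongly convex in $(\beta,u)$ and $\mu$-strongly concave in $v$. It follows that $V_z$ is $\mu$-strongly monotone.

The $uv$ block is the bilinear form
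$$\sum_{h,h'}(K_z)_{hh'}\big(1-c'(a_h)c'(\bar a_{h'})\big)\xi_h\zeta_{h'}.$$
A nonzero term requires $h,h'$ to be neighbors, with $h\in\mathcal A(u)$ or $h'\in\mathcal A(v)$. Each index thus ranges over at most $5m_0$ nodes. The row and column sums of $K_z$, together with Lemma A.1, bound this block by $4$.

Since $|\chi'(t)|\le64|t|$, the $\beta v$ block applied to $\dot v$ has norm at most
$$64\mu\sum_{h\in\mathcal A(v)}|\bar a_h||\zeta_h|\le128\mu R\|\dot v\|\le\|\dot v\|.$$
The Lipschitz constant is therefore at most $M+12\le2M$. Finally, $\|V_z(0)\|=\sqrt2\,\nu/r\le1$.

**Step 2: location of the saddle point.** With $\odot$ denoting the coordinatewise product,
$$\nabla_uG^0_z=Mu-Se+S\big[K_z\bar a-c'(a)\odot K_zc(\bar a)-(MI-D)(a-2\lambda)_+\big].\tag{5}$$
Take $f,w$ from Lemma 3.2, and set
$$a^\circ=f-w/M,\qquad u^\circ=Sa^\circ,\qquad a=S^\top u^\circ.$$
Then $\|u^\circ\|\le\|a^\circ\|_1\le3H$, and Lemma A.1(1) gives $\|a-a^\circ\|_\infty\le\lambda$.

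We have $Ma^\circ=(MI-D)f-K_Pf+e$. The expectation of (5) at $(u^\circ,u^\circ)$ is therefore $S\rho$, where
$$\rho=(MI-D)\big(f-(a-2\lambda)_+\big)+K_P(a-f)-c'(a)\odot K_Pc(a).$$
Let $A$ consist of the path nodes, their siblings, and the children of those siblings. Then $|A|\le5H\le5m_0$. If $h\notin A$, then $f=0$ and $|a|\le\lambda$ at $h$ and at all its neighbors. Hence $\rho_h=0$.

On the path we have $|a_h-f_h|\le\lambda$, and off the path we have $a_h\le\lambda$. Thus $\|f-(a-2\lambda)_+\|_\infty\le3\lambda$, and
$$\|\rho\|_\infty\le3M\lambda+2(1/M+\lambda)+3\lambda\le6/M.$$

Let $V^0_P$ be the saddle operator of $\mathbb E_PG^0_z$ on the product of the two balls of radius $R$. By (4) it is $(\alpha/2)$-strongly monotone, so its VI has a unique solution $(u^*,v^*)$. By antisymmetry, both blocks of $V^0_P(u^\circ,u^\circ)$ equal $S\rho$. Strong monotonicity and (VI) now give
$$\|(u^*,v^*)-(u^\circ,u^\circ)\|\le\frac2\alpha\sqrt2\,\|S\rho\|\le\frac{24\sqrt{5H}}{\alpha M}\le0.054.$$
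In particular, $(u^*,v^*)$ is an interior point and is a zero of $V^0_P$.

**Step 3: the read-out.** At every node,
$$|\langle S_h,v^*\rangle-a^\circ_h|\le0.054+\lambda<1/8.$$
We have $a^\circ_{h_H}\ge1/2$, while $a^\circ_h\le0$ at every other leaf. Thus $\sum_{h\text{ leaf}}\chi(\bar a_h)o_h=o_{h_H}$ for all $v$ near $v^*$. Consequently $(o_{h_H},u^*,v^*)$ is a zero of $V_P$, and by uniqueness it equals $\theta_P$.

**Step 4: evaluation.** The bracket in (5) is supported on $\mathcal A(u)$ and the neighbors of $\mathcal A(v)$. The same holds for $\nabla_vG^0_z$ with $u$ and $v$ exchanged, and the read-out involves only $\mathcal A(v)$. Lemma A.1 lists these sets. Each required coordinate then costs $\operatorname{poly}(d,p)$ operations. ∎

## B Proofs for Section 4

### Proof of Theorem 4.1

Apply Proposition 3.3 to the trees of Lemma 3.1, and let $\Pi$ select the $\beta$-block. The function or output at a node is obtained by running the algorithm on the answers that the node encodes. This proves parts 1 and 2.

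For part 3, first condition on the sample. With probability at least $1-\delta$, the tree has margin $2\gamma$ at $P_N$. In that case $\hat\beta_N$ arises from answers within $\tau/2$ of the empirical means.

Next condition on the seed. At most $2^H$ queries of the algorithm occur in the tree. By Hoeffding's inequality, all their empirical means are within $\tau/2$ of their true means, except with probability $2^{H+1}e^{-N\tau^2/8}\le\delta$. When both events occur, the answers are within $\tau$ of the true means. ∎

**Lemma B.1.** *Let $\Theta\subset\mathbb R^m$ be closed, convex and contained in the ball of radius $W\ge1$. Suppose that $\|V_z\|\le B$, $0<\mu\le B$ and $0<\varepsilon\le1$. An algorithm making*
$$m\big\lceil16B^2(\mu\varepsilon)^{-2}\ln(8W^2/\varepsilon^2)\big\rceil$$
*queries of tolerance $\mu\varepsilon/(2B\sqrt m)$ finds a point of $\Theta$ within $\varepsilon$ of $\theta_P$ whenever (1) holds. Each query is a coordinate of some $V_z(\theta)/B$.*

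*Proof.* Querying all coordinates gives an estimate $\hat V$ of $V_P(\theta^t)$ with error at most $\mu\varepsilon/2$ and norm at most $2B$. Set
$$\theta^{t+1}=\operatorname{proj}_\Theta(\theta^t-\eta\hat V),\qquad\eta=\frac{\mu\varepsilon^2}{16B^2}.$$
For $r_t=\|\theta^t-\theta_P\|$, condition (1) gives
$$r_{t+1}^2\le(1-2\eta\mu)r_t^2+\eta\mu\varepsilon r_t+4\eta^2B^2\le(1-\eta\mu)r_t^2+\eta\mu\varepsilon^2/2.$$
Hence $r_t^2\le4W^2e^{-\eta\mu t}+\varepsilon^2/2$, which proves the claim. ∎

### Proof of Theorem 4.2

For part 2, apply Lemma B.1 with accuracy $\varepsilon/\kappa$. Then apply $\Pi$ and project onto $\mathbb B^d$.

For part 1, use Lemma 3.1 with $\delta=\varepsilon/6$. Let $\mathcal Q$ be the set of node functions over all seeds, so that $|\mathcal Q|\le J^T2^H$. Put
$$n_0=\lceil2\gamma^{-2}\ln(4|\mathcal Q|)\rceil,\qquad n_1=\lceil bn_0/\delta^2\rceil.$$
By Hoeffding's inequality, every $P$ has an empirical law $P'$ on $n_0$ points with $|\mathbb E_Pq-\mathbb E_{P'}q|\le\gamma$ for all $q\in\mathcal Q$. At precision $b$, at most $2^{bn_0}$ such laws need to be distinguished.

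Draw $n_1$ independent seeds. For a fixed $P'$, the probability that more than a fraction $2\delta$ of the trees lack margin $2\gamma$ is at most $e^{-2n_1\delta^2}$. The union bound over $P'$ is at most $e^{-bn_0}<1$. Fix seeds that work for every $P'$.

A tree with margin $2\gamma$ at $P'$ has the same path at $P$, with margin $\gamma$. Thus, for every $P$, a fraction at least $1-2\delta$ of the chosen trees have margin $\gamma$.

Take the sum of the $n_1$ games (3), each in its own variables, and let $\Pi$ average their $\beta$-blocks. This is a saddle scheme of polynomial size, and its VI separates into the individual games. For $P\in\mathcal P$, a game with margin $\gamma$ returns an admissible output, which is within $\varepsilon$ of the target. Any other game returns a point within $3$ of the target. The error is at most $\varepsilon+6\delta=2\varepsilon$. ∎

**Lemma B.2 (Appending a block).** *Let each $V_z$ be $\mu$-strongly monotone. Suppose that, for some $C_0\ge1$,*
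$$\|F_z(\theta,\eta)-F_z(\theta',\eta')\|\le C_0\|\theta-\theta'\|+\tfrac12\|\eta-\eta'\|.$$
*With $c_0=\mu/(2C_0^2)$, the operator $\big(V_z(\theta),\,c_0(\eta-F_z(\theta,\eta))\big)$ is $(c_0/4)$-strongly monotone.*

*Proof.* Put $s=\|\theta-\theta'\|$ and $t=\|\eta-\eta'\|$. The monotonicity product is at least
$$\mu s^2+c_0(t^2/2-C_0st)\ge\mu s^2/2+c_0t^2/4.\qquad∎$$

On a product domain, the VI for this operator says two things. First, $\theta$ solves the original VI. Second, $\eta$ is the projection of $\mathbb E_PF_z(\theta,\eta)$ onto its own domain.

### Proof of Theorem 4.4

Put $r_0=\sigma/(4B)$. Theorem 4.2 gives a saddle scheme with error at most $r_0/2$. Let $\beta_0(\theta)$ be its read-out, projected onto $\mathbb B^d$. We append two blocks.

The first variable is a $d\times d$ matrix $Y$ in the Frobenius ball of radius $\sqrt d\,B$, with $F_z=\nabla\psi_z(\beta_0)$. For every distribution $Q$, the solution satisfies
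$$Y=\mathbb E_Q\nabla\psi_z(\beta_0).\tag{6}$$

Let $[Y^\top Y]$ denote $Y^\top Y$ with all eigenvalues below $\sigma^2/4$ raised to $\sigma^2/4$. This is a Frobenius projection onto a convex set, so it is nonexpansive. Define
$$\operatorname{Inv}(Y)=[Y^\top Y]^{-1}Y^\top.$$
This map has norm at most $2/\sigma$ and Lipschitz constant $\operatorname{poly}(d,B/\sigma)$ on the domain of $Y$. It equals $Y^{-1}$ when all singular values of $Y$ are at least $\sigma/2$.

The second variable is $\beta\in\mathbb B^d$, and it is the new read-out. Let $\bar\beta$ be its projection onto the ball of radius $r_0$ around $\beta_0$. This point lies between $\beta_0$ and $\beta$, so it belongs to $\mathbb B^d$. Use
$$F_z=\beta_0-\operatorname{Inv}(Y)\big[\psi_z(\bar\beta)-\nabla\psi_z(\beta_0)(\bar\beta-\beta_0)\big].$$
The bracket has Jacobian of norm at most $Br_0$ in $\bar\beta$. Thus $F_z$ is $\tfrac12$-Lipschitz in $\beta$, for every $z$. Its norm and its Lipschitz constant in $(\theta,Y)$ are polynomially bounded. Two applications of Lemma B.2 give a monotone scheme of the stated size.

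Suppose that (6) holds, that $\|\beta-\beta_0\|\le r_0$, and that the singular values of $Y$ are at least $\sigma/2$. Then
$$\mathbb E_QF_z=\beta-Y^{-1}\mathbb E_Q\psi_z(\beta).\tag{7}$$
For $Q=P\in\mathcal P$, we have $\|\beta^\star(P)-\beta_0\|\le r_0/2$, and hence $\|Y-J_P\|\le\sigma/8$. By (7), $\beta^\star(P)$ solves the last block. Uniqueness shows that the error is zero.

Now suppose that $\|\beta^\star(P)\|<1$. By (2), the whole empirical solution converges in probability to the population solution. With probability tending to one, $\hat\beta_N$ is therefore interior and the conditions for (7) hold with $Q=P_N$. The last block then gives $\mathbb E_{P_N}\psi_z(\hat\beta_N)=0$. A Taylor expansion yields
$$0=\mathbb E_{P_N}\psi_z(\beta^\star(P))+\big(J_P+o_p(1)\big)\big(\hat\beta_N-\beta^\star(P)\big).$$
The central limit theorem and Slutsky's lemma give the stated limit. ∎

## C Proofs for Section 5

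### Proof of Theorem 5.1

For part 1, read the $n^2$ bits block by block. Once $k_{t_0-1}$ has been read, the function
$$\mathbf 1\{(t,j)=(t_0,j_0)\}\,y\,(-1)^{\langle k_{t_0-1},\xi\rangle}$$
has mean $(-1)^{k_{t_0,j_0}}/(2n^2)$ under $P_k$. This gives a sign tree of depth $n^2$ and margin $1/(2n^2)$. Each leaf outputs the bits read, divided by $n$.

Apply Proposition 3.3 with $\gamma=1/(4n^2)$. By Hoeffding's inequality, the empirical law has the same path with margin $\gamma$, except with probability $n^2e^{-N/(32n^4)}$. This proves part 1.

For parts 2 and 3, let $k$ be uniform. By averaging, fix a seed for which the decoding property holds for at least three quarters of all $k$. In part 2, subtract $\ell_z(\theta_{\rm ref})$ for a fixed $\theta_{\rm ref}\in\Theta$, and rescale the loss and $\Delta$ so that $LW=1$.

In both cases, the minimal risk
$$F(P)=\inf_\theta\mathbb E_P\ell_z(\theta)$$
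is concave in $P$ and takes values in an interval of length one. Since $P_{k,s}$ is affine in $s$, the function $\bar F(s)=\mathbb E_kF(P_{k,s})$ is concave. Writing $[c]^t$ for $t$ copies of $c$, put
$$A_t=\bar F\big([\tfrac12]^t,[0]^{n-t}\big),\qquad B_t=\bar F\big([\tfrac12]^t,[1]^{n-t}\big),\qquad C_t=\bar F\big([\tfrac12]^{t-1},0,[1]^{n-t}\big).$$

**Step 1: revealing a block lowers the minimal risk.** Averaging the law in $A_t$ over $k_t$ gives the law in $A_{t-1}$, which does not depend on $k_t$. Concavity gives $A_{t-1}\ge A_t$.

For $t=n$, choose a point $\theta_0$ that is arbitrarily close to optimal for the averaged law. It depends only on $k_1,\dots,k_{n-1}$, so it is decoded to the wrong value of $k_{n,1}$ with probability $1/2$. With probability at least $1/4$, it is decoded wrongly and $k$ has the decoding property. Its excess risk under $P_k$ then exceeds $\Delta$. Hence
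$$A_{n-1}-A_n\ge\Delta/4.\tag{8}$$

**Step 2: erasing a block hides all later blocks.** We claim that
$$C_t\ge A_{t-1}-\zeta,\tag{9}$$
where $\zeta=2^{-n/2}$ in part 2 and $\zeta=\Delta/4+T\tau^{-2}2^{-n}$ in part 3.

Condition on $k_1,\dots,k_{t-1}$. Let $Q_0$ and $Q_1$ be the laws in $A_{t-1}$ and $C_t$. Then $Q_0$ is fixed, and $Q_1$ averages to $Q_0$ over the remaining blocks.

Let $q$ be a fixed Hilbert-valued function with $\|q\|\le1$. Put
$$\hat q_{l,j}(v)=\mathbb E_\xi\Big[\frac{q(l,j,\xi,1)-q(l,j,\xi,-1)}2(-1)^{\langle v,\xi\rangle}\Big].$$
Then
$$\mathbb E_{Q_1}q-\mathbb E_{Q_0}q=\frac1{n^2}\sum_{l>t}\sum_j(-1)^{k_{l,j}}\hat q_{l,j}(k_{l-1}).$$
Each $k_{l-1}$ in this sum is still uniform. Parseval's identity and Jensen's inequality give
$$\mathbb E_k\|\mathbb E_{Q_1}q-\mathbb E_{Q_0}q\|^2\le2^{-n}.\tag{10}$$

In part 2, extend each $\ell_z$ to a convex $L$-Lipschitz function on the whole space. Let $\theta_0$ minimize the $Q_0$-risk on $\Theta$; it exists by weak compactness. The sample space is finite, so the subdifferential sum rule gives $g_z\in\partial\ell_z(\theta_0)$ with $\|g_z\|\le L$ and
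$$\langle\mathbb E_{Q_0}g_z,\theta-\theta_0\rangle\ge0\qquad\text{for all }\theta\in\Theta.$$
By convexity,
$$F(Q_1)\ge\mathbb E_{Q_1}\ell_z(\theta_0)-W\|\mathbb E_{Q_1}g_z-\mathbb E_{Q_0}g_z\|.$$
The first term averages to $F(Q_0)$. Applying (10) to $g_z/L$ proves (9).

In part 3, run the algorithm with exact answers under $Q_0$. This fixes its $T$ queries. By (10) and Markov's inequality, these answers are also valid for $Q_1$, except with probability $T\tau^{-2}2^{-n}$. When they are valid, $|F(Q_1)-F(Q_0)|\le\Delta/4$. Otherwise the difference is at most one. This again proves (9).

**Step 3: doubling.** Concavity in $s_t$ gives $2B_t\ge B_{t-1}+C_t$. For $E_t=A_t-B_t$, this becomes
$$E_{t-1}\ge2E_t+2(A_{t-1}-A_t)-(A_{t-1}-C_t).$$
Since $E_n=0$ and $C_n=A_{n-1}$, inequality (8) gives $E_{n-1}\ge\Delta/2$. For $t<n$, Steps 1 and 2 give $E_{t-1}-\zeta\ge2(E_t-\zeta)$. Therefore
$$1\ge E_0-\zeta\ge2^{n-1}(\Delta/2-\zeta),$$
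and so $\Delta\le2\zeta+2^{2-n}$. Substituting the two values of $\zeta$ proves both bounds.

Finally, consider a loss scheme of size $\kappa$ with error at most $1/(4n)$. A point with excess risk at most $\Delta$ lies within $\sqrt{2\kappa\Delta}$ of the minimizer. For $\Delta=1/(50n^2\kappa^3)$, its read-out is within $1/(4n)+1/(5n)<1/(2n)$ of $k/n$, so rounding decodes it. Part 2 with $L=\kappa$ and $W=2\kappa$ gives $\kappa^5\ge2^{n/2}/(600n^2)$. ∎

## D Proofs for Section 6

### Proof of Corollary 6.1

For $\beta\in\mathbb B^d$, the map $z\mapsto U_z(\beta)$ is bounded by $B_0$ and is $B_0$-Lipschitz, for some $B_0=\operatorname{poly}(d,C)\ge1$. At any prescribed accuracy, Lemma B.1 gives an SQ algorithm whose queries are $1$-Lipschitz in $z$. Let $\tau$ be its tolerance.

Replace $z$ in every query by its nearest point in a fixed $(\tau/2)$-net of $\mathcal Z$, and halve the tolerance. Answers that are valid for the new queries are valid for the old ones. The new algorithm has precision $b=O(d\log(2dC/\tau))$. Theorem 4.2 gives part 1.

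For part 2, apply (1) at $\beta^\star(P)\pm th$ and let $t\downarrow0$. This shows that $\mathbb E_PU_z(\beta^\star(P))=0$ and that
$$h^\top\,\mathbb E_P\nabla U_z(\beta^\star(P))\,h\ge\mu_0\|h\|^2.$$
Thus Assumption 4.3 holds with $\psi_z=U_z$, $\sigma=\mu_0$ and $B=\operatorname{poly}(d,C)$, using the algorithm above. Theorem 4.4 applies.

For part 3, use the same algorithm and restrict $\mathcal P$ to the laws satisfying the stated identities. Assumption 4.3 holds for the likelihood gradient, with $J_P=\Gamma_P=\mathcal I_P$. The covariance in Theorem 4.4 is therefore $\mathcal I_P^{-1}$. ∎
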